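\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}
\DeclareMathOperator{\mcup}{cup}
\DeclareMathOperator{\mcap}{cap}

\begin{document}
\title{Sets of $2^{\ell-O(\log \ell)}$ Points With No 13-Hole or $\ell$-Gon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $h(k,\ell)$ be the least number of points in general position in the plane that forces an empty convex $k$-gon or a convex $\ell$-gon. Krapivin, Przybocki, and Heule proved that $h(6,7)=24$, which settled the last case with $k\le 6$. For fixed $k\ge 7$, Horton's construction and Suk's theorem place $h(k,\ell)$ between $2^{\ell/4-O(1)}$ and $2^{\ell+o(\ell)}$. We close this exponential gap for every $k\ge 13$ by constructing sets of $2^{\ell-O(\log\ell)}$ points with no empty convex 13-gon and no convex $\ell$-gon. Thus the Erd\H{o}s--Szekeres lower bound survives, up to a polynomial factor, when empty polygons with more than 12 vertices are forbidden. The proof uses no computer search. The cases $7\le k\le 12$ remain open.
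\end{abstract}

\section{Introduction}

Two classical constructions show how a planar point set can avoid convex polygons. The sets of Erd\H{o}s and Szekeres~\cite{es2} have very small convex polygons for their size, but they contain empty ones with unboundedly many vertices. The sets of Horton~\cite{horton} have no empty heptagon, but their convex polygons are about four times as large. In this paper, we ask how well one set can do in both respects.

All our point sets are finite and in \emph{general position}, meaning that no line contains three of the points. An \emph{$\ell$-gon} of such a set consists of $\ell\ge3$ of its points in convex position. It is an \emph{$\ell$-hole} if its convex hull contains no further point of the set. Let $h(k,\ell)$ be the least $n$ such that any $n$ points contain a $k$-hole or an $\ell$-gon. Krapivin, Przybocki, and Heule~\cite{kph} found 23 points with no 6-hole or 7-gon, matching an upper bound of Heule and Scheucher~\cite{hs}. Their theorem, $h(6,7)=24$, completes the determination of $h(k,\ell)$ for $k\le6$. We continue into the range where $h(k,\ell)$ is unbounded in $\ell$, and we determine its exponential growth rate for all but six values of $k$:

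\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\ell\ge3$, some set of at least $2^\ell/\ell^C$ points in general position in $\mathbb{R}^2$ has no 13-hole or $\ell$-gon. Consequently, $h(k,\ell)=2^{\ell+o(\ell)}$ as $\ell\to\infty$, uniformly for $k\ge13$.
\end{theorem}

The upper bound in the second sentence is Suk's~\cite{suk}. By a recent preprint of Hu, Shao, and Shen~\cite{hss}, our sets are even optimal up to a polynomial factor. To our knowledge, the best earlier lower bound for any fixed $k\ge7$ was $2^{\ell/4-O(1)}$, from Horton sets. Our constant $C$ is large, so the theorem gives nothing new for small cases such as $h(7,8)$.

Our plan is to start from a set of Erd\H{o}s--Szekeres type and add points that block its holes. This meets two obstacles:
\begin{enumerate}
\item The added points outnumber the original ones and form larger polygons.
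\item Blocking is needed throughout the recursion, and a constant loss in polygon size at each level changes the base of the exponential.
\end{enumerate}
We arrange the added points so that they barely lengthen the convex chains that start at a typical original point, or the concave chains that end there. We then replace these original points by tiny, steep, recursively constructed clusters. Only chains of those two kinds combine with long chains inside a cluster, so the large polygons of the added points do not accumulate. A round of substitution costs a constant, and $O(\log\ell)$ rounds suffice.

\Cref{sec:background} reviews the known bounds, and \Cref{sec:stack} collects the facts we need about Horton's stacking operation. \Cref{sec:construction} develops the four ingredients of the construction, which \Cref{sec:proof} combines to prove \Cref{thm:main}. We discuss related work in \Cref{sec:related} and open problems in \Cref{sec:conclusion}.

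\section{The Happy Ending Problem With Forbidden Holes}\label{sec:background}

Let $g(\ell)$ be the least number of points that forces an $\ell$-gon. Erd\H{o}s and Szekeres showed that $g(\ell)$ is finite~\cite{es} and at least $2^{\ell-2}+1$~\cite{es2}, which they conjectured to be its exact value. Suk~\cite{suk} proved that $g(\ell)\le2^{\ell+o(\ell)}$. Holmsen, Mojarrad, Pach, and Tardos~\cite{hmpt} reduced the error term to $O(\sqrt{\ell\log\ell})$, and the preprint~\cite{hss} reduces it to $O(\log\ell)$. Clearly $h(k,\ell)\le g(\ell)$. Also, $h(k,\ell)$ is nondecreasing in $k$, since any $k$ vertices of a $(k+1)$-hole form a $k$-hole. Hence the second sentence of \Cref{thm:main} follows from the first, and with~\cite{hss} it sharpens to
\[
|\log_2 h(k,\ell)-\ell|=O(\log\ell)\qquad\text{for all }k\ge13.
\]

Small holes behave very differently. Every large set has a 6-hole~\cite{gerken,nicolas}, and the exact threshold is 30 points~\cite{overmars,hs}. So $h(k,\ell)\le30$ whenever $k\le6$. On the other hand, a Horton set of $2^m$ points has no 7-hole~\cite{horton}, and its polygons have at most $4m+O(1)$ vertices. This is the source of the bound $h(7,\ell)\ge2^{\ell/4-O(1)}$.

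\section{Open Cups and Stacking}\label{sec:stack}

The notions and arguments in this section go back to Horton~\cite{horton} and Valtr~\cite{valtr92,valtr07}. We include proofs of the versions we use.

From now on, the points of a set $X$ have distinct $x$-coordinates, and $x(X)$ is the set of these coordinates. The words \emph{between} (always strict) and \emph{consecutive} refer to the left-to-right order. A \emph{cup} is a set whose consecutive points are joined by edges of increasing slope. A \emph{cap} is defined likewise with decreasing slopes. The leftmost and rightmost vertices are the \emph{ends}, and the others are \emph{inner}. We write $\mcup(X)$ and $\mcap(X)$ for the largest sizes of a cup and a cap in $X$. The boundary of a convex polygon consists of a cup and a cap, so it has at most $\mcup(X)+\mcap(X)$ vertices.

A cup is \emph{open} in $X$ if no point of $X$ lies vertically above one of its edges. A cap is \emph{open} if no point lies vertically below one of its edges. Consecutive vertices of an open cup again form an open cup, and similarly for caps. Let $o^+(X)$ and $o^-(X)$ be the largest sizes of an open cup and an open cap, respectively. We call $X$ \emph{$s$-tame} if it has no 13-hole and $o^+(X),o^-(X)\le s$. A half-turn of the plane exchanges cups with caps and $o^+$ with $o^-$.

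A set $U$ is \emph{high above} $L$ if $U$ lies above every line spanned by $L$ and $L$ lies below every line spanned by $U$. If $x(L)$ and $x(U)$ are disjoint, the \emph{stack} $L*U$ is the union of $L$ with a vertical translate of $U$ that is high above $L$. We keep the name $U$ for the translate.

\begin{lemma}\label{lem:stack}
The following statements hold, as do their images under a half-turn.
\begin{enumerate}
\item[(a)] A cup of $L*U$ that meets $L$ has all its inner vertices in $L$.
\item[(b)] If an open cup of $L_1*(L_2*(\cdots*(L_t*U)))$ is not contained in $U$, then no point of $U$ lies between its ends.
\item[(c)] If a hole $H$ of $X$ has a vertex above every line spanned by $Q\subseteq X$, then $H\cap Q$ is an open cup of $Q$. In particular, a hole of $L*U$ meeting both parts consists of an open cup of $L$ and an open cap of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $L*U$, a triple that meets $L$ and has its middle point in $U$ is a cap. In the set of (b), it follows that a triple with its middle point in $U$ is a cap unless it is contained in $U$: consider the first $L_i$ that it meets. Now suppose a cup has a vertex $p\notin U$, and $u\in U$ lies between its ends. Then $u$ is above the chord from $p$ to the end on the other side of $u$, so $u$ is strictly above the cup. This proves (a) and (b).

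For (c), let $z$ be the given vertex. If $p_1,p_2,p_3$ is a cap in $Q$, then $z$ is above the lines $p_1p_2$ and $p_2p_3$, so $p_2$ is inside the triangle $p_1p_3z$. Thus $p_1$ and $p_3$ are not both in $H$. Hence $H\cap Q$ is a cup, and no point of $Q$ is above one of its edges.\qed
\end{proof}

In particular,
\begin{equation}\label{eq:stack}
\begin{aligned}
\mcup(L*U)&\le\max\{\mcup(L)+2,\ \mcup(U)\},\\
\mcap(L*U)&\le\max\{\mcap(L),\ \mcap(U)+2\}.
\end{aligned}
\end{equation}

Number a set of $x$-coordinates from left to right, and divide it into residue classes modulo $2^m$. Suppose each class carries a point set, called a \emph{layer}. The \emph{Horton stack of depth $m$} of these layers is the single layer if $m=0$. Otherwise it is $L*U$, where $L$ and $U$ are the Horton stacks of depth $m-1$ on the even and the odd positions.

\begin{lemma}\label{lem:horton}
In a Horton stack of depth $m$, every open cup or cap with at least four vertices lies in one layer. The values of $\mcup$ and $\mcap$ exceed their maxima over the layers by at most $2m$. If $3\le s\le9$ and every layer has $o^+\le s$, $o^-\le12-s$, and no 13-hole, then the same holds for the stack.
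\end{lemma}
\begin{proof}
The points of $L$ and $U$ alternate. By \Cref{lem:stack}(b), an open cup meeting $L$ has at most one inner vertex, and so does an open cap meeting $U$. All three claims now follow by induction, using \eqref{eq:stack} and \Cref{lem:stack}(c).\qed
\end{proof}

Taking layers of at most one point gives a \emph{Horton set} on any prescribed set of at most $2^m$ coordinates. It is 3-tame, and its cups and caps have at most $2m+1$ vertices.

\section{Description of the Construction}\label{sec:construction}

One round of the construction has three steps:
\begin{enumerate}
\item Build a set $G$ with $2^d$ marked points, arranged by the Erd\H{o}s--Szekeres recursion, and further points that block the holes.
\item Replace marked points by 5-tame sets from the previous round. The result is 6-tame.
\item Make the result 5-tame again.
\end{enumerate}
We first construct the blocking sets and then treat these steps in order.

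\subsection{Building Roofs With Short Caps}

The caps of an $N$-point Horton set have about $2\log_2N$ vertices. We need a coefficient safely below $1/2$, but we can afford long cups.

\begin{lemma}\label{lem:roof}
On any $N\ge1$ prescribed $x$-coordinates, there is a set $R$ with no 13-hole such that
\begin{gather*}
o^+(R)\le5,\qquad o^-(R)\le3,\\
\mcap(R)\le0.4\log_2N+13,\qquad \mcup(R)=O(1+\log N).
\end{gather*}
\end{lemma}

We call such a set a \emph{roof}, and its image under a half-turn a \emph{floor}. Floors also exist on any prescribed coordinates.

\begin{proof}
We refer to the coordinates by their positions $1,\dots,N$.

\smallskip\noindent\emph{Step 1.} For $N\le34^e$, we construct a set $Y$ with no 13-hole and
\[
o^+(Y)\le9,\quad o^-(Y)\le3,\quad \mcap(Y)\le2e+1,\quad\mcup(Y)\le66e+1.
\]
The case $e=0$ is trivial. For $e>0$ and $0\le s\le33$, let $Y_s$ be the set given by induction on the positions congruent to $13s$ modulo 34. Put $P_{33}=Y_{33}$, $P_s=P_{s+1}*Y_s$, and $Y=P_0$. The bounds on cups and caps follow from \eqref{eq:stack}. For $s<33$, any two points of $Y_s$ have a point of $Y_{33}$ between them, so an open cap of $P_s$ meeting $Y_s$ has at most one inner vertex. Hence $o^-(P_s)\le3$ for all $s$. It remains to show that $o^+(P_t)\le9$ for all $t$, since \Cref{lem:stack}(c) then excludes 13-holes.

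We use a small case of the spacing property behind Fibonacci hashing~\cite[Sect.~6.4]{knuth}. The multiples of 13 modulo 34 begin
\[
0,\ 13,\ 26,\ 5,\ 18,\ 31,\ 10,\ 23,\ 2,\ 15,\ 28,\ 7,\ 20.
\]
Inserting them one at a time in a circle of length 34, one checks that all gaps always have lengths in $\{34,21,13,8,5,3,2,1\}$. After these thirteen terms no gap exceeds 3, so the property persists for the remaining multiples.

Let $A$ be an open cup of $P_t$. If $A\subseteq Y_t$, we are done by induction. Otherwise, let $r>t$ be the largest index such that $A$ meets $Y_r$, and put $A_s=A\cap P_s$. By \Cref{lem:stack}, for $t\le s<r$, the cup $A_{s+1}$ is obtained from $A_s$ by deleting at most its ends, and no point of $Y_t\cup\dots\cup Y_s$ lies between the ends of $A_s$. Any two points of $Y_r$ have a point of $Y_t$ between them, so $A_r$ is a single point $p$.

For $t\le s<r$, the integers congruent to one of $13t,13(t+1),\dots,13s$ cut the line into intervals. Let $I_s$ be the one containing the position of $p$. Every vertex of $A\cap Y_s$ is at an endpoint of $I_s$. Thus $Y_t$ contributes at most two vertices. The interval $I_t$ has length 34, so a set $Y_s$ with $t<s<r$ contributes at most one vertex, and it does so only if $I_s\ne I_{s-1}$. The lengths of these nested intervals lie in $\{34,21,13,8,5,3,2\}$, so they change at most six times. Therefore $|A|\le2+6+1=9$.

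\smallskip\noindent\emph{Step 2.} For $N<33^e$, we construct $R$ by induction on $e$, starting from the empty set. Let $T$ be the set given by induction on the positions divisible by 33. On the other positions, let $M$ be a Horton stack of depth 5 whose layers come from Step~1. Put $R=M*T$.

By \Cref{lem:horton}, $M$ has no 13-hole, $o^+(M)\le9$, and $o^-(M)\le3$. Since $o^-(T)\le3$, the set $R$ has no 13-hole. No two points of $T$ are consecutive in $R$, so $o^-(R)\le3$. If an open cup is not contained in $T$, its inner vertices lie among at most 32 consecutive points of $M$. They belong to distinct layers, so there are at most three of them. Hence $o^+(R)\le5$. Finally, \eqref{eq:stack} gives $\mcap(R)\le2e+11$ and $\mcup(R)\le66e+13$ by induction, and we can take $e\le0.2\log_2N+1$.\qed
\end{proof}

\subsection{Blocking Holes Around Marked Points}

For a binary word $w$, let $|w|_0$ and $|w|_1$ count its zeros and ones.

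\begin{lemma}\label{lem:gadget}
There is an integer $c\ge13$ with the following property. For every $d\ge1$, there are a set $G$ with $x(G)=\{0,\dots,|G|-1\}$, distinct \emph{marked} points $p_w\in G$ for $w\in\{0,1\}^d$, and a set $W_d\subseteq\{0,1\}^d$ with $|W_d|\ge2^{d-1}$, such that:
\begin{enumerate}
\item[(a)] $|G|\le2^{2d+4}$ and $\mcup(G),\mcap(G)\le cd$.
\item[(b)] $o^+(G),o^-(G)\le5$. An open cup with a marked left end has at most two vertices, and so does an open cap with a marked right end.
\item[(c)] Every hole $H$ satisfies $|H|+4\mu(H)\le12$, where $\mu(H)$ counts the marked points among the leftmost and rightmost vertices of $H$.
\item[(d)] If $w\in W_d$, then $|w|_0,|w|_1\ge0.49d-c$, every cup with left end $p_w$ has at most $|w|_0+c$ vertices, and every cap with right end $p_w$ has at most $|w|_1+c$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $w\in\{0,1\}^d$, the set $G$ will contain a floor $F_w$, the point $p_w$, and a roof $R_w$. For a word $v$ of length at most $d$, write
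\[
R(v)=R_{v1\cdots1}\qquad\text{and}\qquad F(v)=F_{v0\cdots0},
\]
where the subscripts are padded to length $d$. Thus $R(v1)=R(v)$ and $F(v0)=F(v)$.

We first fix the left-to-right order of the points. There is one \emph{cell} for each $w\in\{0,1\}^d$, and the cells appear in lexicographic order. Cell $w$ consists of a \emph{floor zone}, then $p_w$, then a \emph{roof zone}. List the distinct roofs $R(v)$, for $v$ a prefix of $w$, from the longest prefix to the empty one, as $R^0,\dots,R^{|w|_0}$. The roof zone starts with one point of $R^0$. Once it holds $n$ points of $R^0,\dots,R^{j-1}$, we cut them into $\lceil n/3\rceil$ groups of at most three consecutive points. We then insert one point of $R^j$ between each two neighboring groups and one at each end of the zone. The floor zone is built by the same rule from the distinct floors $F(v)$, listed in the same way as $F^0,\dots,F^{|w|_1}$.

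Assign the coordinates $0,1,2,\dots$ in this order, and realize each roof and floor by \Cref{lem:roof}. Define
\[
G_w=(F_w*\{p_w\})*R_w\quad(|w|=d),\qquad G_v=G_{v0}*G_{v1}\quad(|v|<d),
\]
and let $G$ be the set belonging to the empty word. The \emph{cells of $v$} are those whose words begin with $v$. We record two facts.
\begin{enumerate}
\item[(i)] The points of $G_v$ to the left of the cells of $v$ lie in $R(v)$, and those to the right lie in $F(v)$. In a cell of $v$, the roofs contained in $G_v$ are $R^0,\dots,R^j$, where $R^j=R(v)$. The analogous statement holds for floors.
\item[(ii)] In cell $w$, the roof $R^j$ is high above $\{p_w\}\cup R^0\cup\dots\cup R^{j-1}$, and $\{p_w\}\cup F^0\cup\dots\cup F^{j-1}$ is high above $F^j$.
\end{enumerate}
For (i), suppose $R(u)\subseteq G_v$, where $u$ is a prefix of $w$. Either $v$ is a prefix of $u$, or $v=u1\cdots1$. In the second case, $R(u)=R(v)$ and cell $w$ is not to the right of the cells of $v$. For (ii), the case $j=0$ is immediate. For $j\ge1$, there is a prefix $u0$ of $w$ with $R^{j-1}=R(u0)$ and $R^j=R(u1)$. Then $R^j\subseteq G_{u1}$, while the other sets lie in $G_{u0}$. Floors are treated symmetrically.

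\smallskip\noindent\emph{Part (a).} An insertion takes a zone from $n$ points to at most $(4n+5)/3$, so it multiplies $n+5$ by at most $4/3$. After $R^j$ is inserted, the zone therefore has at most $6(4/3)^j$ points. If $v$ does not end in 1, then $R(v)$ meets only the cells $vu$, and in cell $vu$ it is $R^{|u|_0}$. Summing over $u$ gives
\begin{equation}\label{eq:size}
|R(v)|\le6\,(7/3)^{d-|v|}\qquad\text{if $v$ does not end in 1}.
\end{equation}
Similarly, $|G|\le2^d+12(7/3)^d\le2^{2d+4}$. Each roof and floor thus has cups and caps of size $O(d)$. It takes part in at most $d+2$ further stackings, so \eqref{eq:stack} completes (a).

\smallskip\noindent\emph{Part (b).} We prove the statement for every $G_v$. We treat cups, as the argument for caps is symmetric. Let $A$ be an open cup of $G_v$. If $A\subseteq R(v)$, then $|A|\le5$. Otherwise, \Cref{lem:stack}(b) applies with $U=R(v)$, so no point of $R(v)$ lies between the ends of $A$. Within $G_v$, the roof zone of each cell of $v$ begins and ends with a point of $R(v)$. By (i), the open cup $A'$ formed by the inner vertices of $A$ therefore lies in one of three places.
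\begin{itemize}
\item It lies in one group of a roof zone. Then $|A'|\le3$.
\item It lies to the right of the cells of $v$. Then $|A'|\le o^+(F(v))\le3$.
\item It lies in the union of $\{p_w\}$ and the floor zone of a cell $w$ of $v$. We may assume that it meets a floor. Let $F^j$ be the last one in the list that it meets. Any two points of $F^j$ in this zone have a point of an earlier floor between them. By (ii) and \Cref{lem:stack}(b), $A'$ has at most one inner vertex, so $|A'|\le3$.
\end{itemize}
Hence $|A|\le5$. If the left end of $A$ is marked, then the next point of $G_v$ belongs to $R(v)$, and $A$ cannot extend past it. In that case $|A|\le2$, and moreover $A$ has no second marked vertex.

\smallskip\noindent\emph{Part (c).} A hole inside one roof or floor has at most 12 vertices, none of them marked. Any other hole inside a set $G_w$ with $|w|=d$ has at most $3+1+3$ vertices by \Cref{lem:stack}(c), and at most one is marked. For every remaining hole, there is a word $v$ such that $H=A\cup B$, where $A$ is a nonempty open cup of $G_{v0}$ and $B$ is a nonempty open cap of $G_{v1}$.

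Suppose the leftmost vertex of $H$ is a marked point of $B$. By (i), $A\subseteq F(v0)$, so $A$ has at most three vertices and none is marked. The rightmost vertex of $H$ is not marked either, because an open cap with a marked right end has no second marked vertex. Thus $|H|+4\mu(H)\le3+5+4$. The case where the rightmost vertex is a marked point of $A$ is symmetric.

In all other cases, a marked leftmost vertex is the left end of $A$ and forces $|A|\le2$. Likewise, a marked rightmost vertex forces $|B|\le2$. So each of $A$ and $B$ contributes at most 6 to $|H|+4\mu(H)$.

\smallskip\noindent\emph{Part (d).} Let $B$ be a cap with right end $p_w$, and put $B_v=B\cap G_v$ for the prefixes $v$ of $w$. We apply \Cref{lem:stack}(a) along these prefixes. If $v1$ is a prefix of $w$, then only the left end of $B_v$ can lie in $G_{v0}$, so $|B_v|\le|B_{v1}|+1$. If $v0$ is a prefix, then either $B_v=B_{v0}$, or all inner vertices of $B_v$ lie in $G_{v1}$. In the latter case they lie in $R(v1)=R(v)$ by (i), since they are to the left of $p_w$. Finally, $|B_w|\le2+\mcap(R_w)$. Altogether,
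\begin{equation}\label{eq:cap}
|B|\le|v|_1+2+\mcap(R(v))\qquad\text{for some prefix $v$ of $w$}.
\end{equation}

Let $W_d$ consist of the words in which every suffix $u$ satisfies
\[
\bigl||u|_0-|u|_1\bigr|\le|u|/150+K.
\]
By Hoeffding's inequality, a uniformly random word violates this at the suffix of length $s$ with probability at most $2\exp(-s/45000-K/150)$. For a large absolute constant $K$, these probabilities sum to at most $1/2$. Thus $|W_d|\ge2^{d-1}$, and every $w\in W_d$ has $|w|_0,|w|_1\ge0.49d-K$.

Let $w=vu\in W_d$, let $t$ be the number of trailing ones of $v$, and put $s=t+|u|$. Since $0.4\log_2(7/3)<0.49$, \Cref{lem:roof} and \eqref{eq:size} give $\mcap(R(v))\le0.49s+15$. The suffix $1^tu$ has length $s$ and contains $|u|_0$ zeros. Applying the definition of $W_d$ to $u$ and then to $1^tu$, we get
\[
|u|_1\ge|u|_0-\frac{s}{150}-K\ge\frac s2-\frac32\Bigl(\frac{s}{150}+K\Bigr)=0.49s-\frac{3K}{2}.
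\]
So \eqref{eq:cap} yields $|B|\le|v|_1+|u|_1+O(1)=|w|_1+O(1)$.

For a cup $A$ with left end $p_w$, the same descent gives $|A|\le|v|_0+2+\mcup(F(v))$ for some prefix $v$. Exchanging zeros with ones in the estimate above gives $|A|\le|w|_0+O(1)$.\qed
\end{proof}

\subsection{Substituting Steep Clusters}

Let $G$ be as in \Cref{lem:gadget}. Give each $p\in G$ a nonempty 5-tame set $Q_p$, consisting of a single point if $p$ is unmarked. The \emph{cluster} at $p$ is the image of $Q_p$ under the map
\[
(x,y)\mapsto p+\eta\,(x,\ y-\lambda x),
\]
where $\lambda,\eta>0$. This map preserves cups, caps, openness, and holes. Let $Z$ be the union of the clusters.

\begin{lemma}\label{lem:sub}
If $\lambda$ is sufficiently large and then $\eta$ is sufficiently small, $Z$ is 6-tame. A cup of $Z$ starting in the cluster at $p$ has at most $\mcup(Q_p)+|A|-1$ vertices, for some cup $A$ of $G$ with left end $p$. A cap ending in that cluster has at most $\mcap(Q_p)+|B|-1$ vertices, for some cap $B$ of $G$ with right end $p$.
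\end{lemma}
\begin{proof}
The choice of parameters ensures three things. The clusters occupy disjoint $x$-intervals. Triples from three different clusters are oriented as in $G$. Every slope within a cluster is smaller than every slope between clusters. In particular, $Z$ is in general position.

Since slopes increase along a cup, only its first cluster, say the one at $p$, can contain more than one of its vertices. The clusters it visits form a cup $A$ of $G$, which gives the stated bound. If the cup is open, then its initial part is open in the cluster, and $A$ is open in $G$. By \Cref{lem:gadget}(b), it has at most 5 vertices if $p$ is unmarked and at most $5+1$ if $p$ is marked. Caps are symmetric, with the last cluster in place of the first.

A hole within one cluster has at most 12 vertices. Let $H$ be a hole meeting several clusters. Its rightmost vertex is above every line spanned by its first cluster, and its leftmost vertex is below every line spanned by its last cluster. By \Cref{lem:stack}(c), each of these two clusters contains at most five vertices of $H$. Any other cluster lies on one side of the line through the two extreme vertices. It therefore meets only one of the two boundary chains of $H$, and so it contains at most one vertex.

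If $H$ meets just two clusters, then $|H|\le10$. Otherwise, the clusters it meets form a hole $H'$ of $G$, because orientations are preserved. Then $|H|\le|H'|+4\mu(H')\le12$ by \Cref{lem:gadget}(c).\qed
\end{proof}

\subsection{Restoring Tameness}

To shorten the open cups and caps of $Z$, we will sandwich copies of a 6-tame set between two smaller 5-tame sets. These sets have to interleave, but the clusters prevent us from prescribing their $x$-coordinates freely. We therefore carry along a whole sequence of sets whose coordinates refine one another.

Fix $q=2^{20}+2$. Let $\varepsilon_1,\dots,\varepsilon_J$ be positive numbers with $q\varepsilon_{j+1}\le\varepsilon_j$. A \emph{ladder} with these \emph{steps} is a sequence of nonempty point sets $X_0,\dots,X_J$ such that
\[
x(X_0)=\{0\}\qquad\text{and}\qquad x(X_j)\subseteq x(X_{j-1})+\varepsilon_j\{0,1,\dots,q-1\}.
\]
By induction, distinct elements of $x(X_j)$ differ by at least $\varepsilon_j$. The \emph{size} of the ladder is $|X_J|$, and the ladder is \emph{$s$-tame} if all its sets are. It has \emph{type} $(a,b)$ if, for all $j$,
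\[
\mcup(X_j)\le a-4(J-j)\qquad\text{and}\qquad\mcap(X_j)\le b-4(J-j).
\]

\begin{lemma}\label{lem:restore}
For every 6-tame ladder of type $(a,b)$, there is a 5-tame ladder of type $(a+40,b+40)$ with the same steps and at least the same size.
\end{lemma}
\begin{proof}
Let $Z_0,\dots,Z_J$ be the given ladder. We construct $X_j$ with $x(Z_j)\subseteq x(X_j)$, starting from $X_0=Z_0$. For $j\ge1$, let $F=X_{j-1}$, and let $T$ be a copy of $X_{j-1}$ shifted right by $(q-1)\varepsilon_j$. Let $M$ be the Horton stack of depth 20 whose layers are the copies of $Z_{j-1}$ shifted right by $t\varepsilon_j$, for $1\le t\le2^{20}$. Put
\[
X_j=(F*M)*T.
\]
Each coordinate of $X_{j-1}$ gives a \emph{block} of consecutive points of $X_j$. A block begins with one point of $F$ and ends with one point of $T$. In between, it has one point of each layer of $M$ if the coordinate belongs to $x(Z_{j-1})$, and no points otherwise. Hence the $X_j$ form a ladder, and $x(Z_j)\subseteq x(X_j)$.

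By induction and \Cref{lem:horton}, the cups of $F$, $M$, and $T$ have at most $a+40-4(J-j+1)$ vertices. The two stackings add at most four, and the same count applies to caps. This gives the type. Also, $M$ is 6-tame, and $o^+(F*M)\le7$ by \Cref{lem:stack}(a). The holes created by the two stackings thus have at most $5+6$ and $7+5$ vertices.

Consider an open cup that is not contained in $T$. By \Cref{lem:stack}(b), its inner vertices form an open cup of $F*M$ within one block. If this smaller cup contains the block's point of $F$, it has at most three vertices by \Cref{lem:stack}(a). If not, it has at most three by \Cref{lem:horton}. So $o^+(X_j)\le5$.

No two points of $T$ are consecutive, so an open cap meeting $T$ has at most three vertices. An open cap that avoids $T$ but meets $M$ has no point of $F$ between its ends. Its inner vertices then lie in $M$ and in one block, so there are at most three of them. Every other open cap lies in $F$. So $o^-(X_j)\le5$.\qed
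\end{proof}

\section{Large Sets With No 13-Hole or $\ell$-Gon}\label{sec:proof}

We now iterate the three steps. The cups and caps of $G$ may have $cd$ vertices, so the depth $d$ of a round must be small compared with the total depth reached so far. It can still be a fixed fraction of that total, which is why few rounds are needed.

\begin{proof}[of \Cref{thm:main}]
Let $c$ be as in \Cref{lem:gadget}, and put $\kappa=c+40$. Given an integer $D\ge2$, set $D_0=0$ and
\[
d_i=\min\{1+\lfloor0.09D_{i-1}/c\rfloor,\ D-D_{i-1}\},\qquad D_i=D_{i-1}+d_i,
\]
stopping when $D_r=D$. We have $D_1=1$ and $D_i\ge(1+0.09/c)D_{i-1}$ for $i<r$, so $r=O(\log D)$. Put $e_i=\lceil(2d_i+4)/20\rceil$ and $J_i=e_1+\dots+e_i$. Then $4J_i\le0.4D_i+8i$. Let $n_i(z)$ be the number of tuples in $W_{d_1}\times\dots\times W_{d_i}$ with $z$ zeros in total.

We claim that for each $0\le i\le r$ and each $z$ with $n_i(z)>0$, there is a 5-tame ladder of size at least $n_i(z)$ and type
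\[
\bigl(z+\kappa(i+1),\ D_i-z+\kappa(i+1)\bigr),
\]
with $J_i$ steps that do not depend on $z$. For $i=0$, a single point suffices.

Let $i\ge1$, and let $\varepsilon_1,\dots,\varepsilon_{J_{i-1}}$ be the steps from the previous round. Let $G$ be given by \Cref{lem:gadget} with $d=d_i$, and write $e=e_i$, so that $|G|\le q^e$. Fix $z$ with $n_i(z)>0$, and put
\[
a=z+\kappa i+c,\qquad b=D_i-z+\kappa i+c.
\]
By \Cref{lem:gadget}(d), both $z$ and $D_i-z$ are at least $0.49D_i-ci$. Therefore
\begin{equation}\label{eq:slack}
\min\{a,b\}-4J_i\ge0.09D_i+c\ge cd_i.
\end{equation}
Call $p_w$ \emph{active} if $w\in W_{d_i}$ and $n_{i-1}(z-|w|_0)>0$. For an active point, induction supplies a 5-tame ladder $X^w_0,\dots,X^w_{J_{i-1}}$ of size at least $n_{i-1}(z-|w|_0)$ and type $(a-c-|w|_0,\ b-c-|w|_1)$. We define $Z_0,\dots,Z_{J_i}$ as follows.
\begin{itemize}
\item For $j<e$, let $Z_j$ be a Horton set on the multiples of $q^{e-j}$ in $x(G)$.
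\item Let $Z_e=G$.
\item For $1\le j\le J_{i-1}$, obtain $Z_{e+j}$ from \Cref{lem:sub}, substituting $X^w_j$ at each active point $p_w$ and $\{(0,0)\}$ at every other point.
\end{itemize}
There are finitely many pairs $(z,j)$, so we can use the same $\lambda$ and $\eta$ for all of them. For small enough $\eta$, the sets $Z_j$ form a 6-tame ladder with steps
\[
q^{e-1},\dots,q,1,\ \eta\varepsilon_1,\dots,\eta\varepsilon_{J_{i-1}}.
\]
Its size is at least $\sum_{w\in W_{d_i}}n_{i-1}(z-|w|_0)=n_i(z)$.

This ladder has type $(a,b)$. Indeed, by \Cref{lem:sub} and \Cref{lem:gadget}(d), a cup of $Z_{e+j}$ starting in the cluster of an active point $p_w$ has at most
\[
\bigl(a-c-|w|_0-4(J_{i-1}-j)\bigr)+\bigl(|w|_0+c\bigr)=a-4\bigl(J_i-(e+j)\bigr)
\]
vertices. Every other cup in the ladder has at most $cd_i$ vertices, by \Cref{lem:gadget}(a) or by the bound $4d_i+9\le cd_i$ for the Horton sets. This is small enough by \eqref{eq:slack}. Caps are symmetric. Applying \Cref{lem:restore} now proves the claim.

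Since $\sum_zn_r(z)\ge2^{D-r}$, some $z$ satisfies $n_r(z)\ge2^{D-r}/(D+1)$. The last set of the corresponding ladder has no 13-hole and at least $2^{D-O(\log D)}$ points. Its convex polygons have at most $D+2\kappa(r+1)=D+O(\log D)$ vertices. For large $\ell$, take $D=\ell-\lceil C'\log_2\ell\rceil$ with a sufficiently large absolute constant $C'$. The set then has no $\ell$-gon and has at least $2^\ell/\ell^C$ points for an absolute constant $C$. Increasing $C$ covers the finitely many remaining values of $\ell$. The statement about $h(k,\ell)$ follows as explained in \Cref{sec:background}.\qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest asymptotic result we know is due to Koshelev (see~\cite[Theorem~3]{koshelev}). For each large $n$, he obtains arbitrarily large sets in which every $n$-gon has at least $(2+o(1))^n$ interior points, improving the base $2^{1/4}$ that comes from Horton sets. That result excludes $n$-holes for growing $n$, whereas our bound on the holes is a constant. Conlon and Lim~\cite{conlonlim} showed that every finite set in general position extends to one whose holes have size bounded by an absolute constant. Their result does not aim to keep the convex polygons small.

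Several of our tools have earlier counterparts. Valtr~\cite{valtr07} and \v{C}ern\'y~\cite{cerny} studied how large a set can be when its open cups are short and its caps are restricted. The idea of breaking open cups with a sparse layer placed high above appears in that line of work, and \Cref{lem:roof} adds a bound on the holes. The recursion $G_v=G_{v0}*G_{v1}$, restricted to the marked points, is that of Erd\H{o}s and Szekeres~\cite{es2}. Replacing points by small flat clusters also goes back to them, and it was developed further by Baek and Balko~\cite{baekbalko}. Suk and Zhou~\cite{sukzhou} bound the holes in a union of flat Horton sets through their open caps, in the same spirit as \Cref{lem:sub}.

\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that $h(k,\ell)=2^{\ell+o(\ell)}$ for every $k\ge13$, with a lower bound within a polynomial factor of the conjectured value of $g(\ell)$. For $k\le6$, the function is known exactly~\cite{kph}. Its exponential growth rate is therefore unknown only for $7\le k\le12$.

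Reaching these six cases seems to need a new idea. In \Cref{lem:sub}, a hole may take five vertices from each of two clusters and one further vertex on each boundary chain, for a total of 12. We do not know whether $h(7,\ell)\le(2-\delta)^\ell$ for some $\delta>0$ and all large $\ell$. It would also be interesting to decide whether the polynomial loss is necessary, that is, whether $h(k,\ell)=\Omega(2^\ell)$ for some fixed $k$.

\end{document}
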